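# Exact Lagrangian Reformulations of Bi-Parameterized Two-Stage Stochastic Programs with a Mixed-Integer First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Bansal (2025) showed that a two-stage stochastic min-max program with bi-parameterized mixed-integer recourse has an exact reformulation with convex recourse, provided that every first-stage variable entering the recourse problem is binary. We remove this hypothesis. For any bounded mixed-integer first stage, we construct in polynomial time a lifting in which strong Lagrangian duality, closed-form multipliers, and the convex-recourse reformulation all hold. The lifting retains every first-stage decision, and its minimum equals the infimum of the original problem even when that infimum is not attained. If $d$ continuous variables enter the recourse constraints and $\Delta$ bounds the subdeterminants of the continuous columns, the lifting adds $d(d+1)\log_2\Delta+O(d^3)$ binary variables, for any number of scenarios. We prove that the leading term is optimal, including its constant. We also obtain finitely terminating $L$-shaped methods for the min-max and min-min problems.

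**Key words:** Stochastic mixed-integer programs, Bi-parameterized recourse, Continuous linking variables, Lagrangian duality, Diophantine approximation

## 1 Introduction

In many two-stage models, the initial decision changes both the cost of the later actions and the set of actions available. Kang and Bansal (2025) call such models *bi-parameterized two-stage stochastic programs* (BTSPs). They take the form

$$\inf_{x\in X}\ \Phi(x),\qquad \Phi(x):=f(x)+\sum_{\omega\in\Omega}p(\omega)Q(x,\omega),\tag{1}$$

where

$$Q(x,\omega):=\min/\max\big\{(q(\omega)+G(\omega)^\top x)^\top y:\ y\in Y(x,\omega)\big\}.\tag{2}$$

Here $X:=\{x\in\mathcal X:Ax=b\}$ and $Y(x,\omega):=\{y\in\mathcal Y:W(\omega)y=r(\omega)-T(\omega)x\}$. The sets $\mathcal X\subseteq\mathbb R^{n_1}_+$ and $\mathcal Y\subseteq\mathbb R^{n_2}_+$ require specified coordinates to be integers. Bounds and inequalities are written with slack variables. The function $f$ is linear, $\Omega$ is finite, and all data are rational. We speak of the *min-max* or *min-min* problem according to the sense of (2).

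For the min-max problem, Kang and Bansal replace $x$ in the recourse constraints by a copy $z$ and dualize $z=x$. When all components of $x$ that affect $Q$ are binary, they prove strong duality and obtain an exact reformulation with convex recourse (their Theorems 1 and 3). For mixed-binary $x$ their method is approximate. Two single-scenario examples show what changes when $x$ is continuous.

**Example 1.** Let $X=[0,1]$, $f(x)=x$, and $Q(x)=\max\{2y:y\le 1-x,\ y\in\mathbb Z_+\}$. Then $Q(0)=2$ and $Q(x)=0$ for $x>0$, so the infimum $0$ is not attained. Dualizing $z=x$ replaces $Q$ by its concave envelope $2-2x$ and gives the value $1$. A penalty $\rho|z-x|$ replaces $Q$ by $\max\{0,2-\rho x\}$ and gives a positive value for every finite $\rho$. ∎

**Example 2.** Let $X=[0,1]$, $f=0$, and
$$Q(x)=\max\{xy_1+y_2:\ y_1\le\min\{x,y_3\},\ y_2\le\min\{1-x,1-y_3\},\ y\in\mathbb R^2_+\times\{0,1\}\}.$$
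Then $Q(x)=\max\{x^2,1-x\}$. The unique minimizer is $(\sqrt5-1)/2$, and the optimal value is irrational. Hence no rational discretization of $x$, and no rational mixed-integer linear program (MILP), is exact. ∎

Several approaches address continuous linking variables in single-parameterized min-min problems. Zou et al. (2019) approximate them by binary expansions, and Yang and Yang (2025) add binary state variables as their algorithm proceeds. Norm penalties close the duality gap at a fixed $x$ (Feizollahi et al. 2017, Lefebvre and Schmidt 2024). Related constructions yield nonconvex cuts (Ahmed et al. 2022, Deng and Xie 2024, Bansal and Küçükyavuz 2026) and nonlinear dual decomposition (Zhang and Jiang 2026). Example 1 shows that exactness at each fixed $x$ does not give an exact min-max reformulation.

Closer to our setting, Rahimian and Mehrotra (2026) compute $\epsilon$-optimal solutions of bi-parameterized problems. Lagos and Matsypura (2026) solve stochastic bilevel programs exactly over a finite set of leader decisions. Köppe et al. (2010) compute the infimum and decide attainment in linear bilevel programs with a continuous leader and a pure integer follower. A recent decomposition for linear bilevel programs (arXiv:2612.45696) uses the critical regions of parametric programming. There can be exponentially many such regions, and they depend on the scenario and on the integer response. Generic logarithmic formulations (Vielma and Nemhauser 2011) would still have to list them. To our knowledge, no exact convex-recourse reformulation of polynomial size was known for continuous linking variables and mixed-integer recourse, even when $G=0$.

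### 1.1 Applications with Continuous Linking Variables

- **Partial interdiction.** The interdictor removes arbitrary amounts of arc capacity, and the network user then opens arcs and routes flow. The recourse function can jump, as in Example 1.
- **Decision-dependent ambiguity.** A continuous investment shifts the right-hand side of a polyhedral ambiguity set and changes the outcome costs affinely. The worst-case expectation then has the form (2).

### 1.2 Contributions and Organization

Our main result (Theorems 3 and 4) extends the duality and reformulation theorems of Kang and Bansal to every mixed-integer first stage. The first stage selects a small simplex through a binary label and writes its continuous linking variables as a convex combination of the vertices. The second stage selects one response per vertex, all with the same integer part. The weights then appear only in the recourse objective, so only binary variables need to be dualized. The main technical step is Lemma 1, which gives one family of simplices that serves all scenarios and all integer responses, with labels of nearly minimum length.

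Section 2 treats the min-max problem and Section 3 the min-min problem. Section 4 gives the lower bound on the number of binary variables, and Section 5 concludes. Proofs are collected in Appendix A.

Our only hypothesis is the standing assumption of Kang and Bansal.

**Assumption 1.** Each of the sets $X$ and $Y(x,\omega)$, for $x\in X$ and $\omega\in\Omega$, is nonempty and compact.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The inequality $\alpha>0$ is componentwise.

## 2 An Exact Reformulation and Algorithm for the Min-Max BTSP

### 2.1 Binary Labels for Continuous Variables

Scale the rows so that $A,b,W(\omega),T(\omega),r(\omega)$ are integral. Call a continuous first-stage variable *linking* if its column in some $T(\omega)$ is nonzero, and let $d\ge1$ be the number of such variables. Let the integer $\Delta\ge1$ bound the absolute values of all minors formed from the continuous columns of $A$, or from those of $[W(\omega)\ \ T(\omega)]$ for any one $\omega$. Hadamard's inequality gives such a $\Delta$ of polynomial encoding length that does not depend on $|\Omega|$.

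Assumption 1 and rationality imply that the cones $\{x\ge0:Ax=0\}$ and $\{y\ge0:W(\omega)y=0\}$ are trivial. All variables therefore have computable bounds of polynomial length. Replace each integer first-stage variable by its binary expansion, and each linking variable by a binary expansion plus a variable in $[0,1]$. This loses no decision and leaves the continuous columns unchanged. From now on,
$$x=(\chi,s,t),\qquad \chi\in\{0,1\}^{n_0},\quad s\in[0,1]^d,\quad t\ge0,$$
where $t$ does not occur in the recourse constraints. We write $Y(\chi,s,\omega)$ for the recourse set, which is defined, though possibly empty, for all such $\chi$ and $s$. Let $U\ge1$, of polynomial length, bound all coordinates of points in $X$ and in these sets.

Call a tuple $(\xi^0,\dots,\xi^d)$ of points of $[0,1]^d$, with repetitions allowed, **$\Delta$-fine** if no function

$$s\mapsto a^\top s+a_0,\qquad a\in\mathbb Z^d,\quad \|a\|_\infty\le\Delta,\quad a_0\in\mathbb Z,\tag{3}$$

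is positive at one of the points and negative at another. For $d=1$, two consecutive Farey fractions of order $\Delta$ are an example.

**Lemma 1.** *Let*
$$\kappa:=d(d+1)\big(\lceil\log_2((d+1)\Delta)\rceil+3d+3\big)+d+2=d(d+1)\log_2\Delta+O(d^3).$$
*There is a map, computable in time polynomial in $d$ and $\log\Delta$, that assigns to every label $\ell\in\{0,1\}^\kappa$ a rational $\Delta$-fine tuple $(\xi^0(\ell),\dots,\xi^d(\ell))$ and has the following property. Every $s\in[0,1]^d$ equals $\sum_i\alpha_i\xi^i(\ell)$ for some label $\ell$ and some $\alpha>0$ with $\mathbf 1^\top\alpha=1$.*

The proof builds on the iterated simultaneous approximation of Frank and Tardos (1987); see also Meyer auf der Heide (1984). To reach the stated label length, we take shortest approximating vectors in successively projected lattices and record only a dual basis.

**Lemma 2.** *Let $(\xi^0,\dots,\xi^d)$ be $\Delta$-fine, let $\chi$ be binary, and let $s=\sum_i\alpha_i\xi^i$ with $\alpha>0$ and $\mathbf 1^\top\alpha=1$.*

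*(a) The set $Y(\chi,s,\omega)$ consists exactly of the points $\sum_i\alpha_iy^i$, where $y^i\in Y(\chi,\xi^i,\omega)$ and $y^0,\dots,y^d$ have the same integer components.*

*(b) If $(\chi,s,t)\in X$, then $\big(\chi,\frac1{d+1}\sum_i\xi^i,\bar t\big)\in X$ for some $\bar t$.*

Lemma 2 is a form of the basis decomposition of Walkup and Wets (1969). Interpolating responses over a simplex is familiar from Bertsimas and Goyal (2012).

### 2.2 A Lifted Lagrangian Dual Formulation

Let $\hat X$ be the compact set of all $w=(x,\bar x,\ell,\alpha,\beta)$ such that

$$\begin{aligned}
&x=(\chi,s,t)\in X,\quad \bar x=(\chi,\bar s,\bar t)\in X,\quad \ell\in\{0,1\}^\kappa,\quad \alpha\ge0,\quad \mathbf 1^\top\alpha=1,\\
&s=\sum_{i=0}^d\alpha_i\xi^i(\ell),\qquad \bar s=\frac1{d+1}\sum_{i=0}^d\xi^i(\ell),\qquad \beta^i=\alpha_ix\quad(i=0,\dots,d).
\end{aligned}\tag{4}$$

We call $w$ a *lifting* of $x$. We write $\zeta=(\chi,\ell)$ for its binary part and put $x(\tau):=(1-\tau)x+\tau\bar x$, which lies in $X$ for $\tau\in[0,1]$.

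Let $Z(\omega)$ be the set of pairs $(\mathbf y,z)$ in which $z=(\chi^z,\ell^z)\in\{0,1\}^{n_0+\kappa}$ and $\mathbf y=(y^0,\dots,y^d)$ consists of points $y^i\in Y(\chi^z,\xi^i(\ell^z),\omega)$ with the same integer components. This set does not depend on the first-stage decision. Fixing $z$ and the integer components splits it into finitely many polytopes. We denote the set of all their vertices by $V(\omega)$. Define

$$c(w,\mathbf y,\omega):=\sum_{i=0}^d\big(\alpha_iq(\omega)+G(\omega)^\top\beta^i\big)^\top y^i .$$

This function is linear in $w$, and on $\hat X$ it equals $(q(\omega)+G(\omega)^\top x)^\top\sum_i\alpha_iy^i$. The lifted recourse problem and its Lagrangian dual are

$$\tilde Q(w,\omega):=\max\{c(w,\mathbf y,\omega):(\mathbf y,z)\in Z(\omega),\ z=\zeta\},\tag{5}$$

$$D(w,\omega):=\inf_{\lambda}\ \max\{c(w,\mathbf y,\omega)+\lambda^\top(z-\zeta):(\mathbf y,z)\in Z(\omega)\}.\tag{6}$$

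Finally, set

$$\sigma:=U\max_{\omega\in\Omega}\Big(\|q(\omega)\|_1+U\sum_{j,k}|G_{jk}(\omega)|\Big).\tag{7}$$

**Theorem 3.** *For all $w\in\hat X$ and $\omega\in\Omega$, the multiplier $\lambda=\sigma(2\zeta-\mathbf 1)$ is optimal in (6), and*
$$D(w,\omega)=\tilde Q(w,\omega)=\lim_{\tau\downarrow0}Q(x(\tau),\omega).$$
*Every $x\in X$ has a lifting with $\alpha>0$. Every such lifting satisfies $D(w,\omega)=Q(x,\omega)$ for all $\omega\in\Omega$.*

The form of the multiplier is that of Kang and Bansal; see also Subramanyam (2022). Substituting it gives

$$\min_{w\in\hat X}F(w),\qquad F(w):=f(x)-\sigma\mathbf 1^\top\zeta+\sum_{\omega\in\Omega}p(\omega)\hat Q(w,\omega),\tag{8}$$

$$\hat Q(w,\omega):=\max\{c(w,\mathbf y,\omega)+\sigma(2\zeta-\mathbf 1)^\top z:(\mathbf y,z)\in Z(\omega)\}.\tag{9}$$

**Theorem 4.** *Under Assumption 1 alone, (8) is an exact reformulation of the min-max problem (1), in the following sense.*

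*(a) Each $\hat Q(\cdot,\omega)$ is convex and polyhedral. If $\alpha>0$, then $F(w)=\Phi(x)$. The minimum of $F$ over all liftings of $x$ is the value at $x$ of the lower semicontinuous envelope of $\Phi$ on $X$.*

*(b) The minimum in (8) is attained and equals $\inf_X\Phi$. For every minimizer $w$, $\Phi(x(\tau))\to\inf_X\Phi$ as $\tau\downarrow0$. A point $x$ is optimal for (1) if and only if it has a lifting with $\alpha>0$ that is optimal for (8).*

*(c) Formulations of $\hat X$ and $Z(\omega)$, with auxiliary continuous variables, can be constructed in polynomial time. They are mixed-integer linear except for the equations $\beta^i=\alpha_ix$, and the only integer variables in $\hat X$ are $\chi$ and the $\kappa$ bits of $\ell$. If the rows of every $G(\omega)$ belonging to $s$ and $t$ vanish, no nonlinear equation is needed.*

Without linking continuous variables, no label is needed, $\alpha_0=1$, and (8) is essentially the reformulation of Kang and Bansal. Example 2 shows that the nonlinear equations cannot in general be replaced by rational mixed-integer linear constraints.

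**Remark 1.** The weight (7) has polynomial length. A norm penalty can need exponentially many digits, even when an optimal solution exists. On $[0,1]^d$ consider
$$\Phi(s)=|s_1-\tfrac12|+\sum_{j<d}|s_{j+1}-s_j^2|+Q(s_d),$$
with $Q$ from Example 1. This is a min-max BTSP with $O(d)$ scenarios: use $|u-v|=2\max\{u,v\}-u-v$, the construction of Example 2, and $-s_j^2=\max\{-s_jy:y=s_j\}$. Its unique minimizer has value $0$ and $s_d=2^{-2^{d-1}}$. Replacing $z=s$ by a penalty $\rho\|z-s\|_1$ can only increase each term. The optimal value therefore remains $0$ only if the penalized last term vanishes at this minimizer, which forces $\rho\ge2^{2^{d-1}}$. ∎

### 2.3 The Lifted $L$-Shaped Method

We apply a multi-cut version of the $L^2$ method of Kang and Bansal to (8). Given sets $C(\omega)\subseteq V(\omega)$, the master problem is

$$\begin{aligned}\min_{w\in\hat X,\,\theta}\ &f(x)-\sigma\mathbf 1^\top\zeta+\sum_\omega p(\omega)\theta_\omega\\ \text{s.t. }\ &\theta_\omega\ge c(w,\mathbf y,\omega)+\sigma(2\zeta-\mathbf 1)^\top z,\qquad(\mathbf y,z)\in C(\omega),\ \omega\in\Omega.\end{aligned}\tag{10}$$

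**Algorithm 1.** Start with any $w\in\hat X$, $LB=-\infty$, and $C(\omega)=\emptyset$. Repeat the following steps.

1. For each $\omega$, find an optimal solution of (9) in $V(\omega)$. Compute $F(w)$.
2. If $F(w)=LB$, return $w$. Otherwise add these solutions to the sets $C(\omega)$.
3. Set $LB$ to the optimal value of (10). Among its optimal solutions, take as the new $w$ one that maximizes $\min_i\alpha_i$.

**Proposition 5.** *Algorithm 1 stops within $1+\sum_\omega|V(\omega)|$ iterations, with $LB=\inf_X\Phi$. The infimum is attained if and only if the returned point has $\alpha>0$, and in that case its component $x$ is optimal for (1).*

The subproblems are MILPs. So is the master problem under the last condition of Theorem 4(c). In general it is a mixed-binary bilinear program, which can be solved exactly over the real algebraic numbers (Basu et al. 2006).

## 3 An Exact Algorithm for the Min-Min BTSP

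In this section $\tilde Q$ denotes (5) with a minimum in place of the maximum. For fixed $\zeta$ it is concave in $w$. A second label makes it linear.

Let $\gamma=(\alpha,\beta/U)\in[0,1]^{d'}$, and write $c(w,\mathbf y,\omega)=\nu(\mathbf y,\omega)^\top\gamma$. The points of $V(\omega)$ have polynomially bounded encoding length. We can therefore compute $\Delta'$ of polynomial length such that, for any two points of any one $V(\omega)$, the difference of their vectors $\nu$ has a positive multiple in $\mathbb Z^{d'}\cap[-\Delta',\Delta']^{d'}$.

Apply Lemma 1 with $(d',\Delta')$. Extend $\hat X$ to $\hat X'$ by adding a second label $\ell'$ and requiring $\gamma$ to lie in the convex hull of its tuple. This requirement has a formulation of polynomial size, as in Theorem 4(c). Put $\zeta'=(\zeta,\ell')$.

**Proposition 6.** *Let $\hat\zeta'=(\hat\zeta,\hat\ell')$ be the binary part of a point of $\hat X'$, and let $\bar\gamma$ be the average of the tuple of $\hat\ell'$. Let $\hat{\mathbf y}$ minimize $\nu(\mathbf y,\omega)^\top\bar\gamma$ subject to $(\mathbf y,\hat\zeta)\in V(\omega)$. Then*

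$$\tilde Q(w,\omega)\ge c(w,\hat{\mathbf y},\omega)-\sigma\|\zeta'-\hat\zeta'\|_1\tag{11}$$

*on $\hat X'$, with equality whenever $\zeta'=\hat\zeta'$. Algorithm 1, run on $\hat X'$ with objective $f(x)+\sum_\omega p(\omega)\tilde Q(w,\omega)$ and cuts (11), terminates finitely with an optimal solution of the min-min problem (1).*

Each cut (11) is obtained from one MILP. It is affine in the binary variables, like the cuts of Laporte and Louveaux (1993).

## 4 A Lower Bound on the Number of Binary Variables

Say that $\Phi$ has a *convex representation with $k$ binary variables* if
$$\Phi(x)=\min_{z\in\{0,1\}^k}\ \inf_u\ \Psi(x,u,z)\qquad\text{for all }x\in X,$$
where $\Psi$ takes values in $\mathbb R\cup\{+\infty\}$ and is convex in $(x,u)$ for each $z$. We place no limit on the dimension of $u$ or the complexity of $\Psi$. If $X=[0,1]^d$, $G=0$, and $\Phi$ is continuous, Theorem 4 gives such a representation with $k=\kappa$.

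**Theorem 7.** *For all integers $d,\Delta\ge1$ there is a min-max BTSP with $X=[0,1]^d$, $G=0$, minors bounded by $\Delta$, and continuous $\Phi$, for which every convex representation has*
$$k\ \ge\ d(d+1)\log_2\frac{\Delta}{6d}-10(d+1).$$

Thus $\kappa$ is optimal up to an additive term that depends only on $d$.

## 5 Conclusion

After a lifting of polynomial size, the duality and reformulation theorems for min-max BTSPs hold for every bounded mixed-integer first stage. The number of added binary variables does not depend on the number of scenarios and has an optimal leading term. Our results concern exactness and formulation size. The algorithms may take exponentially many iterations, and we have not tested them numerically. We do not know whether the $O(d^3)$ term in $\kappa$ can be reduced to $O(d^2\log d)$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $n=d+1$, $N=n\Delta$, and $\epsilon_k=4^{k-n}2^{-n-1}/N$ for $k\in[n]$.

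**Step 1: Cones on which short integer vectors do not change sign.** Let $v_1,\dots,v_n$ be a rational orthogonal basis of $\mathbb R^n$, and let $E_k=\operatorname{span}(v_1,\dots,v_k)$. Suppose that, for all $k$,

$$\|v_k\|\ge2\epsilon_k,\qquad h^\top v_k\in\mathbb Z\ \text{ for all }h\in\mathbb Z^n\cap E_k.\tag{12}$$

For $k\ge2$, let $\eta_k$ be the integer power of $2$ with $2\epsilon_k\le\eta_k\|v_{k-1}\|<4\epsilon_k$. The cone
$$K=\Big\{\sum_k\mu_kv_k:\ 0\le\mu_{k-1}\le\eta_k\mu_k\ \ (k=2,\dots,n)\Big\}$$
is generated by the nonzero vectors $g_j=\sum_{k\ge j}\big(\prod_{i>k}\eta_i\big)v_k$, $j\in[n]$.

We claim that no $h\in\mathbb Z^n$ with $\|h\|\le N$ takes both signs on $K$. Let $h\neq0$, and let $k$ be minimal with $h\in E_k$. Then $h^\top v_j=0$ for $j>k$, and $h^\top v_k$ is a nonzero integer, which we may assume is positive. For a point of $K$ put $\rho_j=\mu_j\|v_j\|$. By the choice of $\eta_j$ and (12), $\rho_{j-1}\le4\epsilon_j\mu_j\le2\rho_j$. Hence
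$$N\sum_{j<k}\rho_j\le N2^{k-1}\cdot4\epsilon_k\mu_k\le\mu_k.$$
It follows that $h^\top\sum_j\mu_jv_j\ge\mu_k-N\sum_{j<k}\rho_j\ge0$, which proves the claim.

**Step 2: Decoding a label.** Let $m=3n+\lceil\log_2N\rceil$, so that $\kappa=dnm+1+n$. Read $\ell$ as vectors $h_1,\dots,h_d\in\mathbb Z^n$ with entries in $[-2^{m-1},2^{m-1})$, one sign bit, and a set $J\subseteq[n]$.

Test that $h_1,\dots,h_d$ extend to a basis of $\mathbb Z^n$, that is, that their maximal minors have greatest common divisor $1$. Let $h_k^*$ be their Gram–Schmidt vectors, and put $v_k=h_k^*/\|h_k^*\|^2$ for $k\le d$. Let $v_n$ be the primitive integer vector orthogonal to all $h_k$, oriented by the sign bit. The integrality condition in (12) is clear for $k=n$. For $k\le d$ it holds because $h_1,\dots,h_k$ is a basis of $\mathbb Z^n\cap E_k$, with $h_k^\top v_k=1$ and $h_j^\top v_k=0$ for $j<k$.

Next test the norm conditions in (12). Also test that $J\ne\emptyset$ and that each $g_j$ with $j\in J$ is a positive multiple of a vector $(\xi,1)$ with $\xi\in[0,1]^d$. Output these points $\xi$, repeating one as needed to obtain $d+1$ points. If any test fails, output $d+1$ copies of the origin.

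All of this is rational arithmetic in polynomial time. The output is always $\Delta$-fine. Indeed, a function (3) with $|a_0|>d\Delta$ has constant sign on the cube, and otherwise $\|(a,a_0)\|\le N$ and Step 1 applies.

**Step 3: A cone containing a given point.** Fix $s\in[0,1]^d$ and let $\hat s=(s,1)$. Starting with $E_n=\mathbb R^n$, we choose $v_n,\dots,v_1$ in turn. Given the rational $k$-dimensional subspace $E_k$, let $\Lambda_k$ and $\hat s_k$ be the orthogonal projections of $\mathbb Z^n$ and $\hat s$ onto $E_k$. Then $\Lambda_k$ is a rational lattice of rank $k$. We maintain the property

$$\|v\|\ge2\epsilon_k\qquad\text{for all }v\in\Lambda_k\setminus\{0\},\tag{13}$$

which holds for $k=n$.

Choose a line in $E_k$ through $0$ and $\hat s_k$. By Minkowski's convex body theorem, some nonzero vector of $\Lambda_k$ lies within distance $\epsilon_k$ of this line. Let $v_k$ be a shortest such vector, with its sign chosen so that $v_k^\top\hat s\ge0$. By minimality, $v_k$ is primitive in $\Lambda_k$. Put $E_{k-1}=E_k\cap v_k^\perp$.

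Suppose that $u\in\Lambda_{k-1}$ and $0<\|u\|<2\epsilon_{k-1}=\epsilon_k/2$. Then $u+\tau v_k\in\Lambda_k\setminus\{0\}$ for some $|\tau|\le\frac12$. This vector lies within $\epsilon_k$ of the line, and its norm is less than $\epsilon_k/2+\|v_k\|/2<\|v_k\|$. This contradicts the choice of $v_k$, so (13) holds for $k-1$.

The resulting basis satisfies (12). The norm bounds follow from (13), and integrality holds because $v_k$ is the projection of an integer vector onto $E_k$.

Write $\hat s=\sum_k\mu_kv_k$, where $\mu_k\ge0$. Let $k\ge2$. If $\hat s_k\ne0$, the angle $\vartheta\in[0,\pi/2]$ between $v_k$ and $\hat s_k$ satisfies $\|v_k\|\sin\vartheta\le\epsilon_k$. Thus $\sin\vartheta\le\frac12$, $\cos\vartheta\ge\frac12$, and
$$\mu_{k-1}\|v_{k-1}\|\le\|\hat s_{k-1}\|=\mu_k\|v_k\|\tan\vartheta\le2\epsilon_k\mu_k.$$
If $\hat s_k=0$, then $\mu_{k-1}=\mu_k=0$. In both cases $\mu_{k-1}\le\eta_k\mu_k$, so $\hat s\in K$.

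**Step 4: This cone has a label.** Choose $u_k\in\mathbb Z^n$ whose projection onto $E_k$ is $v_k$. The kernel of the projection $\Lambda_k\to\Lambda_{k-1}$ is $\mathbb Zv_k$. By induction on $k$, the projections of $u_1,\dots,u_k$ onto $E_k$ therefore form a basis of $\Lambda_k$. In particular, $u_1,\dots,u_n$ is a basis of $\mathbb Z^n$. Let $h_1,\dots,h_n$ be its dual basis.

The vectors $u_{k+1},\dots,u_n$ span $E_k^\perp$. Hence $h_k\in E_k$ and $h_k^\top v_k=h_k^\top u_k=1$. It follows that $h_k^*=v_k/\|v_k\|^2$ and $\|h_k^*\|\le1/(2\epsilon_k)$. Size-reduce this basis: subtract from $h_k$ integer multiples of $h_{k-1},\dots,h_1$ until its coefficients on $h_1^*,\dots,h_{k-1}^*$ lie in $[-\frac12,\frac12]$. The vectors $h_k^*$ do not change, and now
$$\|h_k\|\le\sum_{j\le k}\frac1{2\epsilon_j}<\frac1{\epsilon_1}=2^{3n-1}N\le2^{m-1}.$$
Thus $h_1,\dots,h_d$ fit into a label. With the correct sign bit, Step 2 recovers $v_1,\dots,v_n$.

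Choose $J$ so that $\hat s$ is a combination of the $g_j$, $j\in J$, with positive coefficients. By Step 1, any $h\in\mathbb Z^n$ with $\|h\|\le N$ and $h^\top\hat s\ge0$ satisfies $h^\top g_j\ge0$ for all $j\in J$. Taking $h=e_i$ and $h=e_n-e_i$ for $i\le d$ gives $0\le(g_j)_i\le(g_j)_n$. Since $g_j\neq0$, we have $(g_j)_n>0$, so all tests succeed. Comparing last coordinates shows that $s$ is a convex combination of the output points with positive weights. The weight of a repeated point is split equally among its copies. ∎

### A.2 Proof of Lemma 2

Let $[B\ \ H]$ be an integer matrix whose minors are at most $\Delta$ in absolute value, and let $\bar r$ be an integer vector. Suppose that the sets $P(s')=\{v\ge0:Bv=\bar r-Hs'\}$ are bounded. We show that

$$P(s)=\sum_i\alpha_iP(\xi^i).\tag{14}$$

The inclusion $\supseteq$ is immediate. The right side is convex, so it remains to show that it contains every vertex $v$ of $P(s)$.

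The columns of $B$ indexed by the support $J$ of $v$ are linearly independent. Choose rows $I$ such that $B_{IJ}$ is nonsingular, and let $\delta=\det B_{IJ}$, with $\delta=1$ if $J=\emptyset$. Define the affine map $v(s')$ by $v_J(s')=B_{IJ}^{-1}(\bar r-Hs')_I$ and $v_j(s')=0$ for $j\notin J$. Then $v(s)=v$.

By Cramer's rule, each $|\delta|v_j(s')$ has the form (3). The same is true of the scaled residual of each row $k\notin I$, because
$$\delta\,(\bar r-Hs'-Bv(s'))_k=\det\begin{pmatrix}B_{IJ}&(\bar r-Hs')_I\\B_{kJ}&(\bar r-Hs')_k\end{pmatrix}.$$

A function (3) that is nonnegative at $s$ is nonnegative at every $\xi^i$. Otherwise fineness would make it nonpositive at all the $\xi^i$ and negative at one, and hence negative at $s$ since $\alpha>0$. Apply this to the functions $|\delta|v_j$, to the scaled residuals, and to the negatives of the scaled residuals. We obtain $v(\xi^i)\in P(\xi^i)$. Since $v=\sum_i\alpha_iv(\xi^i)$, this proves (14).

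For (a), apply (14) to each value of the integer components of $y$. Here $B$ consists of the continuous columns of $W(\omega)$, and $H$ of the columns of $s$ in $T(\omega)$. For (b), let $B$ and $H$ be the columns of $t$ and $s$ in $A$. Then (14) gives points $(\chi,\xi^i,t^i)\in X$, whose average lies in $X$. ∎

### A.3 Proof of Theorem 3

Fix $w\in\hat X$ and $\omega$, and let $R=\{\mathbf y:(\mathbf y,\zeta)\in Z(\omega)\}$. This set is compact. It is nonempty by Assumption 1 and Lemma 2(a) applied at $\bar x$.

The $s$-component of $x(\tau)$ has weights $\alpha_i(\tau)=(1-\tau)\alpha_i+\tau/(d+1)$. For $\tau\in(0,1]$ they are positive, so Lemma 2(a) gives

$$Q(x(\tau),\omega)=\max_{\mathbf y\in R}\ (q(\omega)+G(\omega)^\top x(\tau))^\top\sum_i\alpha_i(\tau)y^i.\tag{15}$$

The right side is continuous on $[0,1]$ and equals $\tilde Q(w,\omega)$ at $\tau=0$. This proves the limit formula. If $\alpha>0$, then (15) also holds at $\tau=0$, so $\tilde Q(w,\omega)=Q(x,\omega)$.

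Weak duality gives $D(w,\omega)\ge\tilde Q(w,\omega)$. For $\lambda=\sigma(2\zeta-\mathbf 1)$ and binary $z$, we have $\lambda^\top(z-\zeta)=-\sigma\|z-\zeta\|_1$. Every point of $Z(\omega)$ has $\sum_i\alpha_iy^i\in[0,U]^{n_2}$. By (7), the values of $c(w,\cdot,\omega)$ on $Z(\omega)$ therefore differ by at most $\sigma$. A point with $z\ne\zeta$ thus has Lagrangian value at most $\tilde Q(w,\omega)$. Hence $D=\tilde Q$, and $\lambda$ is optimal.

Finally, for a given $x\in X$, Lemma 1 supplies $\ell$ and $\alpha>0$, and Lemma 2(b) supplies $\bar x$. ∎

### A.4 Proof of Theorem 4

(a) The function $\hat Q(\cdot,\omega)$ is the maximum of finitely many affine functions indexed by $V(\omega)$. Since $(2\zeta-\mathbf 1)^\top\zeta=\mathbf 1^\top\zeta$, Theorem 3 gives

$$F(w)=\lim_{\tau\downarrow0}\Phi(x(\tau))\ \text{ on }\hat X,\qquad F(w)=\Phi(x)\ \text{ if }\alpha>0.\tag{16}$$

Let $\underline F(x)$ be the minimum of $F$ over the liftings of $x$. It is lower semicontinuous because $\hat X$ is compact and $F$ is continuous. Every $x$ has a lifting with $\alpha>0$, so $\underline F\le\Phi$, and $\underline F$ is at most the envelope of $\Phi$. The first identity in (16) gives the reverse inequality.

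(b) Compactness gives attainment. The first identity in (16) gives $\min F\ge\inf_X\Phi$, and the second gives $\min F\le\inf_X\Phi$. The remaining assertions follow from (16) and the existence of liftings with $\alpha>0$.

(c) By the standard simulation of algorithms by circuits, we can construct in polynomial time a circuit of AND and NOT gates that carries out the map of Lemma 1. For each coordinate $\xi^i_j(\ell)$, let it output the binary digits of a numerator $\mathsf a\ge0$ and a denominator $\mathsf b\ge1$.

Following Valiant (1982), we introduce one continuous variable per gate. A NOT gate is written as $g=1-g'$, and an AND gate as

$$g\ge0,\qquad g\le g',\qquad g\le g'',\qquad g\ge g'+g''-1.\tag{17}$$

For binary $\ell$, induction along the circuit shows that each gate variable takes its correct binary value.

The inequalities (17) also force $g=g'g''$ whenever $g'\in\{0,1\}$ and $g''\in[0,1]$. Expanding $\mathsf a$ and $\mathsf b$ in their digits therefore linearizes the equations $\mathsf b\,\pi=\mathsf a$ and $\mathsf b\,\pi'=\mathsf a\,\alpha_i$ in new variables $\pi,\pi'\in[0,1]$. Their unique solutions are $\pi=\xi^i_j(\ell)$ and $\pi'=\alpha_i\xi^i_j(\ell)$.

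This expresses (4) linearly, apart from $\beta^i=\alpha_ix$. A copy of the circuit with input $\ell^z$ does the same for $Z(\omega)$. The products $\alpha_i\chi_j$ are linearized by (17). The other components of $\beta^i$ can be deleted if the corresponding rows of all $G(\omega)$ vanish. ∎

### A.5 Proof of Proposition 5

Let $F_C$ be the objective of (10) after minimizing over $\theta$. It is continuous, and $F_C\le F$ on $\hat X$. If all solutions found in Step 1 already lie in the sets $C(\omega)$, then $F(w)=F_C(w)=LB$ and the algorithm stops. Every nonterminal iteration therefore adds a new element of some $V(\omega)$, which gives the iteration bound.

At termination, $F(w)=\min F_C\le\min F$. Hence $w$ minimizes $F$ and $LB=\inf_X\Phi$. Every minimizer of $F$ also minimizes $F_C$, so the rule in Step 3 ensures that $w$ maximizes $\min_i\alpha_i$ among all minimizers of $F$. Theorem 4(b) completes the proof. ∎

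### A.6 Proof of Proposition 6

Let $(\mathbf y,\hat\zeta)\in V(\omega)$. A positive multiple of $\gamma\mapsto(\nu(\mathbf y,\omega)-\nu(\hat{\mathbf y},\omega))^\top\gamma$ has the form (3) with parameters $(d',\Delta')$, and it is nonnegative at $\bar\gamma$. As in A.2, it is nonnegative at every point of the tuple of $\hat\ell'$, and hence on their convex hull. Thus $\hat{\mathbf y}$ is optimal for $\tilde Q(w,\omega)$ whenever $\zeta'=\hat\zeta'$. If $\zeta'\ne\hat\zeta'$, then (11) holds because the values of $c(w,\cdot,\omega)$ on $Z(\omega)$ differ by at most $\sigma$.

The algorithm therefore stops at the latest when a binary part repeats, and it returns a minimizer of the lifted objective. For every feasible $\mathbf y$ in (5), we have $\sum_i\alpha_iy^i\in Y(x,\omega)$. Hence $\tilde Q(w,\omega)\ge Q(x,\omega)$, with equality for $\alpha>0$ by Lemma 2(a). By Lemmas 1 and 2(b), every $x\in X$ extends to a point of $\hat X'$ with $\alpha>0$. The lifted optimal value is thus $\inf_X\Phi$, and the returned $x$ attains it. ∎

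### A.7 Proof of Theorem 7

Let $f=0$. Take one equally likely scenario for each integer pair $(a,a_0)$ with $0<\|a\|_\infty\le\Delta$ and $|a_0|\le d\Delta$. With $S=2d\Delta$, its recourse function is
$$Q(s,(a,a_0))=\max\{y\ge0:\ y\le S,\ y\le S+a^\top s+a_0\}=S+\min\{0,a^\top s+a_0\}.$$
After slack variables are added, all minors are $0$, $\pm1$, or $\pm a_j$. Consider the arrangement of the hyperplanes $a^\top s+a_0=0$. It includes the facet hyperplanes of the cube.

**Each cell needs its own binary vector.** We use the midpoint argument of Lubin et al. (2022). Choose a point in each open cell inside the cube. The function $\Phi$ is concave, and any two chosen points $s,s'$ are strictly separated by a hyperplane of the arrangement. Hence
$$\Phi\Big(\frac{s+s'}2\Big)>\frac{\Phi(s)+\Phi(s')}2.$$
Each function $\inf_u\Psi(\cdot,u,z)$ is a convex majorant of $\Phi$ on the cube, so it equals $\Phi$ at no more than one chosen point. Thus $2^k$ is at least the number of cells in the cube.

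**There are at least as many cells as interior vertices.** Fix a generic linear functional. At a vertex of the arrangement in $(0,1)^d$, take $d$ independent hyperplanes through it. On one of the $2^d$ closed cones that they define, the functional is uniquely minimized at the vertex. This cone contains a cell whose closure contains the vertex, and that cell lies in the cube. Distinct vertices receive distinct cells.

**Counting vertices.** Let $\delta=d/\Delta$, $M_0=(6\delta)^{-d}/16$, and $M=\lfloor M_0\rfloor$. If $M_0<64$, the claimed bound is negative. Assume therefore that $M\ge64$.

Consider the $M^{d+1}$ integer pairs $(u,m)$ with $u\in[M]^d$ and $M<m\le2M$. The number of pairs whose entries have a common divisor larger than $1$ is at most
$$\sum_{g=2}^M\Big(\frac Mg\Big)^d\Big(\frac Mg+1\Big)\le M^{d+1}\Big(\frac{\pi^2}6-1+\frac{\ln M}M\Big)\le\frac34M^{d+1}.$$
The remaining pairs give distinct points $u/m\in(0,1)^d$.

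Call a pair *bad* if the lattice $\Lambda=\mathbb Z^d+\mathbb Z\,u/m$ contains a nonzero vector of maximum norm at most $\delta$. Such a vector is congruent to $ju/m$ modulo $\mathbb Z^d$ for some $j\in[m]$. Fix $m$ and $j$, and put $m'=m/\gcd(j,m)$. As $u$ runs through all residues modulo $m$, the point $ju/m$ is uniformly distributed on $(\frac1{m'}\mathbb Z^d)/\mathbb Z^d$. The lattice $\frac1{m'}\mathbb Z^d$ has
$$(2\lfloor\delta m'\rfloor+1)^d-1\le(3\delta m')^d$$
nonzero points of maximum norm at most $\delta$. Thus at most $(3\delta m)^d$ residues $u$ are bad for this $j$. Summing over $j$ and $m$, the number of bad pairs is at most
$$M(2M)^{d+1}(3\delta)^d=2M^{d+2}(6\delta)^d\le M^{d+1}/8.$$

At least $M^{d+1}/8$ distinct points $u/m$ remain. We apply the transference theorem of Banaszczyk (1993, Theorem 2.1): the Euclidean successive minima of a rank-$d$ lattice and its dual satisfy $\lambda_1(\Lambda)\lambda_d(\Lambda^*)\le d$. For each remaining point, $\lambda_1(\Lambda)\ge\delta$. Hence $\Lambda^*=\{a\in\mathbb Z^d:a^\top u/m\in\mathbb Z\}$ contains $d$ independent vectors of norm at most $d/\delta=\Delta$. Each such vector $a$, with $a_0=-a^\top u/m$, defines a hyperplane of the arrangement through $u/m$. So $u/m$ is an interior vertex.

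We conclude that $2^k\ge M^{d+1}/8$. Since $M\ge M_0/2$,
$$k\ge d(d+1)\log_2\frac\Delta{6d}-5(d+1)-3,$$
which implies the stated bound. ∎
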